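\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Supp}{\operatorname{Supp}}

\title{A Short Proof of the kd-Flowtree Accuracy Bound\\ by Counting Far Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein distance is expensive to evaluate, so nearest-neighbor search often replaces it by the cost of a transport plan found greedily on a random tree.
For a randomized kd-tree, Teshigawara, Oh, Kobayashi and Nakata bound the resulting approximation factor by $O(D^{1-1/\log s}\log^2 s)$, where $D$ is the dimension and $s$ bounds the support size.
Their analysis idealizes the splits and estimates the distortion of a tree metric.
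We give a short proof, under a weaker form of the same idealization, that uses no tree metric.
One telescoping sum bounds the mass that the greedy plan moves farther than $r$, and integration over $r$ finishes the argument.
The factor obtained is $O(\log^2 s)$, with no dependence on $D$.
We also show that the bound is false if the idealization is dropped.
\end{abstract}

\section{Introduction}
Optimal transport compares two probability distributions through the cheapest way of moving one onto the other.
The cost of this movement, the Wasserstein distance, is a common measure of dissimilarity for documents and images.
A retrieval system has to evaluate it for many candidates, which makes fast approximations necessary.

The Flowtree algorithm of Backurs et al.~\cite{backurs} matches mass greedily on a randomly shifted quadtree and measures the resulting plan in the ground metric.
It returns an $O(\log^2 s)$-approximate nearest neighbor, however large the dataset is.
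Teshigawara et al.~\cite{source} introduced \emph{kd-Flowtree}, which runs the same matching on a randomized kd-tree.
Their main theorem gives the factor $O(D^{1-1/\log s}\log^2 s)$ in an idealized model of the splits.
Both proofs assign weights to the levels of the tree and compare the tree distance, from above and from below, with a power of the ground distance.

In this paper, we work directly with the mass that the greedy plan moves farther than a threshold $r$.
Call two support points a far pair if their distance exceeds $r$.
A split can contribute to long moves only while its cell contains a far pair.
At such a cell, the probability of cutting a pair of the optimal plan can be charged to the fraction of far pairs that the split destroys.
Along any branch, these fractions add up to at most a harmonic sum.

Section~2 recalls the definitions and the earlier analyses.
Section~3 states the model and proves the theorem.
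Section~4 explains why an assumption on the splits is needed.
The contributions are the following.
\begin{itemize}
\item We prove the kd-Flowtree bound from one estimate on the random tree and Markov's inequality. The proof invokes no earlier result and removes the factor $D^{1-1/\log s}$.
\item The proof needs only a local condition on each split. The working assumptions of~\cite{source} imply this condition, and a standard kd-tree splitting rule satisfies it on every input.
\item We show that the shifted-median tree, without idealization, admits no bound in terms of $D$ and $s$. Assuming only that splits halve side lengths in expectation does not repair this.
\end{itemize}

\section{Related Work}
This section fixes the notation and describes the arguments closest to ours.

\subsection{Wasserstein Distance and Flowtree}
All distributions are supported on a finite set $X\subset\mathbb{R}^D$, and $d(x,y)=\|x-y\|_1$.

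\begin{dfn}[Wasserstein distance]
A \emph{plan} between $\mu$ and $\nu$ is a distribution $P$ on $X\times X$ with marginals $\mu$ and $\nu$.
Its cost is $\sum_{x,y}P(x,y)\,d(x,y)$, and $W_1(\mu,\nu)$ is the least cost of a plan.
\end{dfn}

By a tree on $X$ we mean a finite rooted tree whose nodes carry subsets of $X$.
The root carries $X$, the children of a node partition its subset, and a leaf carries at most one point.
We use the same letter for a node and its subset.

\begin{dfn}[Flowtree~\cite{backurs}]
Visit the nodes from the leaves to the root.
At a node $v$, as long as some $x\in v$ has unmatched $\mu$-mass and some $y\in v$ has unmatched $\nu$-mass, match the smaller of the two amounts between $x$ and $y$.
The choice of $x$ and $y$ is arbitrary.
Denote the resulting plan by $\widetilde P$ and its cost by $\widetilde W_1(\mu,\nu)$.
Given a query $\nu$, the search returns a member $\mu'$ of the dataset that minimizes $\widetilde W_1(\cdot,\nu)$.
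\end{dfn}

Matching inside $v$ consumes equal amounts of $\mu$ and $\nu$ and stops when one of them is exhausted.
Hence every node satisfies
\begin{equation}\label{eq:greedy}
  \widetilde P(v\times v)=\min\{\mu(v),\nu(v)\}\ \ge\ P(v\times v)
  \qquad\text{for every plan }P.
\end{equation}

\subsection{Analyses via Tree Embedding}
The $O(\log^2 s)$ bound of Backurs et al.~\cite[Theorem~3.5]{backurs} builds on work of Andoni, Indyk and Krauthgamer~\cite{aik} and of Backurs and Indyk~\cite{bi}.
In the form adapted in~\cite{source}, the argument gives level $l$ the weight $2^{l(1-\varepsilon)}$, where $\varepsilon=1/\log s$.
It bounds the tree distance from below for all support pairs at once, bounds its expectation from above, and then converts these estimates for $d^{1-\varepsilon}$ into one for $d$.
For the conversion,~\cite{source} refers the reader to~\cite{backurs}.

The simplest earlier route to $O(\log^2 s)$ that we know is sketched, for quadtrees on the Hamming cube, by Chen, Jayaram, Levi and Waingarten~\cite[Section~1.2.2]{cjlw}.
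It avoids the exponent $1-\varepsilon$.
An exponential tail estimate and a union bound show that no pair is contracted much.
The expected stretch is summed over levels, and a second high-probability event leaves only $O(\log s)$ levels in that sum.
By a considerably longer argument, the same paper obtains the better factor $\widetilde O(\log s)$ for quadtrees, which we do not attempt to match.

\subsection{Random Coordinate Cuts}
Random axis-parallel cuts are also studied in explainable clustering.
Gamlath et al.~\cite[Section~3.1]{gamlath} bound the cost incurred until all distant pairs of centers have been separated.
Esfandiari, Mirrokni and Narayanan~\cite[Section~2.2]{emn} bound the probability that a point is cut from nearby centers before it is cut from all distant ones.
Both papers treat independent, identically distributed cuts through waiting times and a union bound.

Step (2) of our proof is an estimate of the same kind, for cuts whose law may depend on earlier cuts.
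Its telescoping sum is a standard device, familiar from greedy set cover and from multiplicative drift analysis~\cite{drift}.
The truncation in step (3) is also standard, and corresponds to the restriction of levels in~\cite{cjlw}.
Our contribution is to apply these devices directly to the greedy plan, where they replace the whole embedding argument.

\section{Proposed Analysis}
We first state the condition on the splits and explain what it saves. We then prove the accuracy bound.

\subsection{kd-Tree Construction and Model}
The tree of~\cite{source} starts from a cube containing $X$.
To split a cell with side lengths $L_1,\dots,L_D$, it draws an axis $k$ uniformly.
It then cuts at the median of the $k$-th coordinates of the points in the cell, plus a uniform shift in $[-\eta L_k,\eta L_k]$, where $0\le\eta<1/2$.

The accuracy theorem of~\cite{source} is conditional.
Its hypothesis is described there as the halving of side lengths in expectation, and it enters the proof in the following form (see step (1) of the proof of Theorem~2 in~\cite{source}).
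\begin{itemize}
\item[(A1)] Given the current cell, a split along axis $k$ separates two of its points $x,y$ with probability $|x_k-y_k|/L_k$.
\item[(A2)] At depth $t$, every side length lies between $\Phi\,2^{-\lfloor t/D\rfloor-1}$ and $\Phi\,2^{-\lfloor t/D\rfloor}$, where $\Phi$ is a fixed scale.
\end{itemize}
We take (A1) and (A2) as the meaning of the hypothesis.
They are an idealization: Section~4 shows that neither the construction nor halving in expectation alone implies the theorem.
We need only the following consequence of them.

\begin{dfn}[Proportional splits]
A random tree on $X$, grown from the root, is \emph{$K$-proportional} if the following holds at every internal node $v$.
Conditionally on the splits above $v$, there is a number $\lambda_v>0$ such that
\begin{equation}\label{eq:prop}
  \lambda_v\,d(x,y)\ \le\ \Pr[\text{the split of $v$ separates $x$ and $y$}]\ \le\ K\lambda_v\,d(x,y)
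  \qquad\text{for all }x,y\in v.
\end{equation}
\end{dfn}

Under (A1), the probability in~\eqref{eq:prop} equals $\sigma=\frac1D\sum_k|x_k-y_k|/L_k$.
Under (A2), the sides of a cell differ by a factor of at most $2$.
Thus~\eqref{eq:prop} holds with $K=2$ and $\lambda_v=1/(D\max_kL_k)$.\footnote{In~\cite{source} the axes are combined by a product, which gives the separation probability $1-\prod_k\bigl(1-|x_k-y_k|/(DL_k)\bigr)$. Since $\sigma\le1$, this lies in $[\sigma/2,\sigma]$, so that formula is covered by $K=4$.}

Condition~\eqref{eq:prop} can also be met with no idealization.
Take the bounding box of the points of $v$, choose an axis with probability proportional to its side length, and cut that side at a uniform position.
This is the random cut tree of Guha et al.~\cite{guha}, a relative of the Mondrian process~\cite{mondrian}.
It separates $x$ and $y$ with probability $d(x,y)/\sum_kL_k$, so it is $1$-proportional for every $X$.

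\subsection{Advantages of Counting Far Pairs}
The analyses of Section~2.2 attach a length to each depth.
They must then prove separately that this length is rarely too small for any pair and that it is not too large on average.
We instead compare two probabilities at the same node, so the scale $\lambda_v$ cancels and only one estimate remains.
Edge weights, sums over length scales, exponential tails and the union bound over pairs all disappear.
The rate at which cells shrink is never used, and neither is the dimension.

\subsection{Accuracy of Nearest-Neighbor Search}
Fix an integer $s\ge2$, a dataset and a query $\nu$ before the tree is drawn.
As in~\cite{source}, assume that each of these distributions has weights that are integer multiples of $1/s'$, for some integer $s'\le s$ that may depend on the distribution.
In particular, each support has at most $s$ points.
Let $\mu^*$ be a true nearest neighbor of $\nu$, and let $\mu'$ be the distribution returned.
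The result to be proved is the following.

\begin{thm}[{kd-Flowtree bound~\cite[Theorem~2]{source}}]\label{thm:source}
Under \textup{(A1)} and \textup{(A2)}, with probability at least $0.99$,
\[
  W_1(\mu',\nu)\le O(D^{1-\varepsilon}\log^2 s)\cdot W_1(\mu^*,\nu),
  \qquad \varepsilon=1/\log_2 s.
\]
\end{thm}

Since $D^{1-\varepsilon}\ge1$, it is implied by the case $K=2$ of the next theorem.

\begin{thm}[Dimension-free bound]\label{thm:main}
If the tree is $K$-proportional, then with probability at least $0.99$,
\[
  W_1(\mu',\nu)\ \le\ 200K\,(1+2\ln s)\bigl(1+\ln(200s^2)\bigr)\cdot W_1(\mu^*,\nu).
\]
\end{thm}

\begin{proof}
Every estimate is the cost of a plan, so $W_1(\mu',\nu)\le\widetilde W_1(\mu',\nu)\le\widetilde W_1(\mu^*,\nu)$, and it suffices to bound the last quantity.
If $\mu^*=\nu$, all mass is matched at the leaves and this quantity is zero. Assume therefore that $\mu^*\ne\nu$.
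Let $P$ be an optimal plan and $\widetilde P$ the greedy plan between $\mu^*$ and $\nu$, and put
\[
  m(r)=\widetilde P\{(x,y):d(x,y)>r\},\qquad B=K(1+2\ln s).
\]
We reduce $m(r)$ to a cutting probability, bound that probability, and integrate.

\medskip\noindent\textbf{(1) Reduction to a partition.}
Fix $r>0$.
A pair in $\Supp(\mu^*)\times\Supp(\nu)$ is \emph{far} if its points are at distance more than $r$.
Descend each branch of the tree to the first node that contains no far pair.
These nodes partition $X$, and we call them \emph{blocks}.
Mass moved farther than $r$ must pass between blocks, and by~\eqref{eq:greedy} the plan $\widetilde P$ keeps at least as much mass inside each block as $P$ does.
Hence
\begin{equation}\label{eq:blocks}
  m(r)\le P\{(x,y): x\text{ and }y\text{ lie in different blocks}\}.
\end{equation}

\medskip\noindent\textbf{(2) Counting far pairs.}
Fix $x,y\in X$.
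Let $v_0,v_1,\dots$ be the nodes containing $x$, from the root down, with the leaf repeated forever.
Let $N_t$ be the number of far pairs inside $v_t$, so that $s^2\ge N_0\ge N_1\ge\cdots$.
Put $Q_t=(N_t-N_{t+1})/N_t$, with $Q_t=0$ when $N_t=0$.
The points $x$ and $y$ lie in different blocks exactly when one of the events
\[
  F_t=\{N_t>0\text{ and }y\in v_t\setminus v_{t+1}\}
\]
occurs.

Condition on the splits above $v_t$, and suppose that $N_t>0$.
By~\eqref{eq:prop}, $F_t$ has probability at most $K\lambda_{v_t}d(x,y)$.
Also by~\eqref{eq:prop}, each far pair in $v_t$ is separated with probability at least $\lambda_{v_t}r$, so $Q_t$ has mean at least $\lambda_{v_t}r$.
Eliminating $\lambda_{v_t}$ and removing the conditioning gives $\Pr[F_t]\le K d(x,y)\,\E[Q_t]/r$.
For every outcome,
\[
  \sum_tQ_t\ \le\ \sum_t\ \sum_{N_{t+1}<j\le N_t}\frac1j\ \le\ \sum_{j=1}^{s^2}\frac1j\ \le\ 1+2\ln s.
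\]
Summing over $t$ therefore yields
\begin{equation}\label{eq:cut}
  \Pr[x\text{ and }y\text{ lie in different blocks}]\le B\,d(x,y)/r.
\end{equation}

\medskip\noindent\textbf{(3) Integration.}
Put $A=B\,W_1(\mu^*,\nu)$ and $R=200s^2A$.
By~\eqref{eq:blocks} and~\eqref{eq:cut}, $\E[m(r)]\le\min\{1,A/r\}$ for every $r>0$.
Consequently
\[
  \E[m(R)]\le\frac1{200s^2},
  \qquad
  \E\int_0^Rm(r)\,dr\le A\bigl(1+\ln(200s^2)\bigr).
\]
The weights of $\mu^*$ and $\nu$ have a common denominator at most $s^2$.
The greedy matching preserves it, because it forms only minima, differences and sums.
So $m(R)$ is either $0$ or at least $1/s^2$.
Apply Markov's inequality to both expectations, each with failure probability $1/200$.
With probability at least $0.99$, we obtain $m(R)=0$ and
\[
  \widetilde W_1(\mu^*,\nu)=\int_0^\infty m(r)\,dr=\int_0^Rm(r)\,dr\le200A\bigl(1+\ln(200s^2)\bigr).\qedhere
\]
\end{proof}

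This completes the proof of Theorem~\ref{thm:source}. The rest of the paper concerns its hypotheses.

\begin{rem}[Arbitrary weights]
Theorem~\ref{thm:main} remains true for arbitrary weights on supports of size at most $s$, at the price of one union bound.
For $(x,y)\in\Supp(\mu^*)\times\Supp(\nu)$, let $\Delta(x,y)$ be the largest distance of any such pair inside the lowest node containing $x$ and $y$.
The two points lie in different blocks exactly when $\Delta(x,y)>r$, so integrating~\eqref{eq:blocks} gives $\widetilde W_1(\mu^*,\nu)\le\sum_{x,y}P(x,y)\Delta(x,y)$.
If $x=y$, then $\Delta(x,y)=0$.
Otherwise put $R_{xy}=200s^2B\,d(x,y)$. By~\eqref{eq:cut},
\[
  \Pr[\Delta(x,y)>R_{xy}]\le\frac1{200s^2},
  \qquad
  \E\min\{\Delta(x,y),R_{xy}\}\le B\,d(x,y)\bigl(1+\ln(200s^2)\bigr).
\]
With probability at least $0.995$, none of the at most $s^2$ pairs exceeds its threshold.
Markov's inequality for the $P$-weighted sum of the truncated values then gives the same bound.
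\end{rem}

\section{A Counterexample without the Idealization}
In this section, we show that Theorem~\ref{thm:source} cannot be made unconditional for the tree of~\cite{source}.
Besides its \emph{shifted-median} rule, we consider the \emph{shifted-midpoint} rule, which adds the same random shift to the midpoint of the chosen side.
Under the latter rule, each child has exactly half of that side in expectation.
Both rules fail because the random choice of axes makes deep cells long and thin.

\begin{prop}
Let $D=s=2$, $0\le\eta<1/2$ and $C>1$.
For each of the two rules, there are a dataset and a query such that, with probability at least $1/5$,
\[
  W_1(\mu',\nu)\ge\frac C2\,W_1(\mu^*,\nu)>0.
\]
\end{prop}

\begin{proof}
We construct an instance on which a thin cell causes an error, and show that each rule is likely to produce such a cell.

\medskip\noindent\textbf{(1) The instance.}
Let $b\in(0,1)$ and a positive integer $g$ be chosen below, and put $a=b/C$.
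Let $\nu$ be uniform on $\{(0,0),(a,b)\}$ and $\mu^*$ uniform on $\{(a,0),(0,b)\}$, so that $W_1(\mu^*,\nu)=a$.
The set $X$ consists of these four points and the grid $\{0,1/g,\dots,1\}^2$, and the root cell is $[0,1]^2$.
The dataset consists of $\mu^*$ and the point masses on the grid.
By the triangle inequality, every point mass is at distance at least $(a+b)/2>a$ from $\nu$, with equality at the origin.
Flowtree computes these distances exactly, since the plan is unique.

Call a cell containing the origin \emph{thin} if its sides satisfy $L_1<a$ and $L_2>b$.
Of the four points above, a thin cell contains only $(0,0)$ and $(0,b)$.
If one occurs, then~\eqref{eq:greedy} forces these two points to be matched, and hence also the other two.
Then $\widetilde W_1(\mu^*,\nu)=b>(a+b)/2$, so a point mass is returned, at distance at least $Ca/2$.

\medskip\noindent\textbf{(2) Shifted midpoints.}
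Follow the cell of the origin through $n$ splits, continuing formally if a leaf is reached.
A thin cell contains two points of $X$, so if the final cell is thin, it does occur in the tree.
Its vector $(-\ln L_1,-\ln L_2)$ is a sum of $n$ independent copies of $(\beta\xi,(1-\beta)\xi)$.
Here $\beta$ is a fair bit and, independently, $e^{-\xi}$ is uniform on $[\frac12-\eta,\frac12+\eta]$.
Both coordinates are bounded, with mean $\gamma=\E[\xi]/2>0$ and positive variance, and their covariance is $-\gamma^2$.

Take $b=e^{-\gamma n}$. The final cell is thin exactly when
\[
  -\ln L_1-\gamma n>\ln C
  \qquad\text{and}\qquad
  -\ln L_2-\gamma n<0.
\]
Divide by $\sqrt n$ and apply the central limit theorem.
The probability of this event tends to $\Pr[G_1>0,\ G_2<0]$ for a centered Gaussian pair with correlation $\rho<0$.
The limit equals $\frac14+\frac1{2\pi}\arcsin(-\rho)>\frac14$.
Fix $n$ for which the probability exceeds $1/5$. This choice works for every $g$.

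\medskip\noindent\textbf{(3) Shifted medians.}
Keep $n$, $a$ and $b$ fixed.
Run both rules along the branch of the origin with the same axes and the same shifts relative to side length, and let $g\to\infty$.
If a sequence of boxes converges to a box with positive sides, the coordinate medians of their points of $X$ converge to the midpoint of the limit.
By induction on the $n$ splits, for every outcome the shifted-median cell converges to the shifted-midpoint cell, whose sides are positive because $\eta<1/2$.
Thinness is defined by strict inequalities.
By Fatou's lemma, the shifted-median cell is therefore thin with probability more than $1/5$ once $g$ is large.
\end{proof}

\section{Conclusion}
We proved the accuracy bound for kd-Flowtree by counting the far pairs that survive along a branch of the tree.
The argument gives the factor $O(\log^2 s)$ under the working assumptions of~\cite{source}, and more generally whenever each split separates points with probability proportional to their distance, up to a constant factor.
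The shifted-median rule has no such guarantee on arbitrary inputs.
Choosing the axis in proportion to its side length and cutting uniformly makes the guarantee unconditional.

\end{document}
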